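\documentclass[nofootinbib,notitlepage,aps,pra,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Simulated annealing can be exponentially faster than symmetric coherent annealing under every schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that quantum-walk annealing can be exponentially slower than the classical process it quantises, however its schedule is chosen. We give an explicit cost function on $n$ bits that Metropolis annealing minimises in $O(n\log n)$ steps. Starting from the uniform superposition, any product of $T$ Metropolis quantum walks finds the minimum with probability $O(T^2n^{5/2}2^{-n/2})$, even if the temperatures are non-monotone and tuned to this function. The same bound holds for standard QAOA at depth $T$, and an analogous bound holds for annealing with a uniform transverse field. More generally, it holds for every algorithm that starts in a symmetric state, alternates cost-dependent gates with permutation-symmetric drivers, and keeps one register of site labels. Unlimited ancillas, measurements and feedback are allowed if they carry no site labels. The exponent is optimal: this class minimises every polynomially bounded integer function with a single local minimum in $2^{n/4}\operatorname{poly}(n)$ steps. We also prove a slowdown on random instances. For planted $k$-SAT with $k=\lceil25\ln n\rceil$ and a large polynomial number of clauses, Metropolis dynamics needs $O(n\log n)$ steps, whereas walk algorithms with non-decreasing inverse temperatures need $\exp(\Omega(n/\log^3n))$.
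\end{abstract}

\maketitle

\section{Introduction}

Simulated annealing minimises a cost function by running a Metropolis chain while the temperature is lowered~\cite{KGV}. Its quantum versions replace the chain by a quantum walk, whose eigenphase gap scales as the square root of the spectral gap $\delta$ of the chain~\cite{Szegedy}. Following the Gibbs state then costs $\delta_{\min}^{-1/2}$ steps in place of $\delta_{\min}^{-1}$, up to factors that depend on the length of the path~\cite{SBBK,WA}. This compares two upper bounds. Classical annealing often succeeds far from equilibrium, in much less than the relaxation time, and the comparison says nothing about such runs.

Quantum walks can also be run faster than their gap guarantees. Lemieux et al.~\cite{LHPST} proposed simply multiplying the walk operators along a temperature schedule. Costa, Morales, An and Kristjuhan~\cite{CMAK} recently gave sufficient conditions for this product to retain the square-root gap dependence. They found numerically that a suitable schedule halves the fitted classical growth exponent on small spin glasses. They leave open how far the gap advantage carries over to the actual performance of optimisation algorithms. We study the most basic form of that question:
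\begin{quote}
If classical annealing solves an instance in polynomial time, is there always some schedule with which the quantum walks do so too?
\end{quote}
The usual lower-bound methods do not decide this. A small gap obstructs adiabatic evolution, but other schedules may bypass it. A query lower bound is impossible, because a general quantum algorithm can run the classical one.

We show that the answer is no, and we determine the worst-case exponent on polynomially bounded landscapes with a single local minimum. The result extends to adiabatic optimisation~\cite{FGGS} and to the quantum approximate optimisation algorithm (QAOA)~\cite{QAOA} with their standard uniform drivers, at any depth and with optimally chosen parameters.

The mechanism is as follows. A Metropolis step draws a fresh site label and then discards it. A coherent annealer that treats all sites alike has nowhere to discard such labels. It can write an asymmetric pattern into some of the spins, but it can remove the pattern only while the cost function still specifies it. Our landscape makes the annealer write a pattern, and later requires its removal in a region where the cost function no longer specifies it.

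\hyperref[sec:main]{Sections~\ref*{sec:main}} and~\ref{sec:related} describe the results and earlier work. Part A treats arbitrary schedules: Section~\ref{sec:prel} defines the model, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:upper} gives the matching algorithm. Part B treats cooling schedules on random formulas. All proofs are in the appendices.

\section{Main findings}\label{sec:main}

Let $n=2m$ with $m$ even. Write a configuration as $z=(a,b)$ with $a,b\in\{0,1\}^m$, let $d$ be Hamming distance, and put $u=1^{m/2}0^{m/2}$. Our cost function is
\begin{equation}\label{eq:E}
E(a,b)=
\begin{cases}
d(b,1^m), & a=u,\\
m+d(a,u), & a\neq u,\ b=u,\\
2m+d(b,u), & a=0^m,\ b\neq u,\\
3m+d(a,0^m), & \text{otherwise}.
\end{cases}
\end{equation}
Its only local minimum is $z^*=(u,1^m)$. A typical descent sets $a$ to $0^m$, then $b$ to $u$, then $a$ to $u$, and finally $b$ to $1^m$. This takes $O(n\log n)$ Metropolis steps.

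Our main result, Theorem~\ref{thm:main}, concerns the symmetric annealers of Definition~\ref{def:sym}. With one register of site labels and $T$ cost-dependent gates, every such algorithm satisfies
\begin{equation}
\Pr[\text{output}=z^*]\le(4T+1)^2\,\frac{n^2}{\binom{m}{m/2}} .
\end{equation}
The separation is visible at moderate sizes. For $n=200$, zero-temperature Metropolis dynamics needs fewer than $4200$ steps on average. A product of quantum walks needs more than $10^{11}$ steps to succeed with probability $1/2$.

Theorem~\ref{thm:upper} shows that the same class can minimise every function with a single local minimum and values in $\{0,\dots,M\}$ using $O(n\sqrt M\,2^{n/4})$ cost gates. For $2n\le M\le\operatorname{poly}(n)$, its worst-case cost on these functions is therefore $2^{n/4}$ up to polynomial factors.

The function~\eqref{eq:E} is constructed for the purpose. Theorem~\ref{thm:sat} shows that a nearly exponential slowdown also occurs on planted random formulas of logarithmic width and very high polynomial density. That theorem is restricted to walk algorithms whose inverse temperature never decreases, and its proof uses no permutation symmetry of the instance.

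\section{Related Work}\label{sec:related}

\subsubsection{Annealing with quantum walks}

Quantum simulated annealing~\cite{SBBK} and its refinements~\cite{WA,HW} follow the coherent Gibbs state by projections or reflections. Heuristic versions were developed and costed in Refs.~\cite{LHPST,Sanders}. The analysis of direct products in Ref.~\cite{CMAK} is our starting point, and we use the same walk as its numerical experiments. Our results are consistent with these gap-based guarantees, since the Gibbs path of~\eqref{eq:E} has an exponentially small gap. Classical annealing passes that point by leaving equilibrium. We prove that no quantum schedule does the same.

\subsubsection{Lower bounds for adiabatic and variational algorithms}

Exponentially small adiabatic gaps on classically easy problems were found by van Dam, Mosca and Vazirani~\cite{vDMV} and by Reichardt~\cite{Reichardt}. Closest to our setting, Jarret and Jordan~\cite{JJ} found one for a single-basin potential on a specially constructed graph. Such results concern adiabatic evolution along a given path. A different path or a diabatic schedule can sometimes avoid the slowdown~\cite{FGGpaths,SNK,MAL}.

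Farhi, Goldstone, Gutmann and Nagaj~\cite{FGGN} proved schedule-independent exponential bounds for a rank-one driver and for randomly scrambled cost functions. Aaronson's bounds for local search~\cite{Aaronson} cover all quantum algorithms, on instances that are also hard classically. Locality bounds for QAOA~\cite{BKKT,FGaG} apply up to logarithmic depth. We know of no earlier explicit function that is easy for simulated annealing and exponentially hard for every schedule of the standard walk, transverse-field or QAOA evolution. Oracle separations in the opposite direction are given in Refs.~\cite{LWWZ,Zheng}.

\subsubsection{Symmetry and reversibility}

Conservation of symmetry sectors is familiar from superselection rules~\cite{BRS}, and symmetries of the cost function have been used to analyse QAOA~\cite{BKKT,SHHS}. An exact permutation symmetry of $E$ cannot separate the uniform superposition from a unique minimiser, since it fixes both. We use two symmetries that $E$ breaks, and show that one combination of their sectors is still almost conserved. The errors are accumulated as in the hybrid argument~\cite{BBBV}.

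The design of~\eqref{eq:E} borrows from reversible pebbling~\cite{Bennett}, where a value can be erased only while its predecessor is present. Lower bounds for reversible and unitary simulation~\cite{FA,Zhandry} restrict the total memory. We restrict only the memory that carries site labels.

\section*{Part A: Arbitrary schedules}

\section{Preliminaries and Technical Setup}\label{sec:prel}

For $z\in\{0,1\}^n$, let $|z|$ be its Hamming weight and $z^{(i)}$ the result of flipping bit $i$. A Metropolis step chooses $i$ uniformly and moves to $z^{(i)}$ with probability
\begin{equation}
p_\beta(z,i)=\min\bigl\{1,e^{-\beta[E(z^{(i)})-E(z)]}\bigr\}.
\end{equation}
The quantum walk acts on a spin register, a \emph{move register} $\mathbb C^n$ and an acceptance qubit. Define
\begin{equation}
B_\beta=\sum_{z,i}\ket{z,i}\bra{z,i}\otimes
\begin{pmatrix}\sqrt{1-p_\beta(z,i)}&\sqrt{p_\beta(z,i)}\\ \sqrt{p_\beta(z,i)}&-\sqrt{1-p_\beta(z,i)}\end{pmatrix},
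\end{equation}
and let $F\ket{z,i,0}=\ket{z,i,0}$ and $F\ket{z,i,1}=\ket{z^{(i)},i,1}$. With $\ket\phi=n^{-1/2}\sum_i\ket{i,0}$, put
\begin{equation}\label{eq:walk}
\Pi=I\otimes\ket\phi\bra\phi,\qquad R=2\Pi-I,\qquad A_\beta=B_\beta FB_\beta,\qquad U_\beta=RA_\beta .
\end{equation}
This is the walk of Refs.~\cite{LHPST,CMAK}, conjugated by the fixed unitary that prepares $\ket\phi$.

We use the following standard facts~\cite{Szegedy,LHPST}, which hold for any reversible acceptance rule. The operators $R$ and $A_\beta$ are Hermitian unitaries. Both fix $\ket\pi\ket\phi$, where $\ket\pi=\sum_z\sqrt{\pi(z)}\ket z$ encodes the stationary distribution. On the range of $\Pi$, the operator $\Pi A_\beta\Pi$ is the symmetrised transition matrix. An eigenvector of this matrix with eigenvalue $\lambda$ is a combination of eigenvectors of $U_\beta$ with phases $\pm\arccos\lambda$.

\begin{definition}[Symmetric annealer]\label{def:sym}
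Let $\Lambda$ be a group of permutations of the $n$ sites. Consider a spin register, $r\ge1$ move registers, and an ancilla of arbitrary finite dimension. The group permutes the spins, relabels each move register accordingly, and acts trivially on the ancilla.

A \emph{driver} is any unitary commuting with $\Lambda$. A \emph{cost gate} is a unitary
\begin{equation}
\mathcal G[E]=\sum_{z,i}\ket{z,i}\bra{z,i}\otimes G\bigl(E(z),E(z^{(i)})\bigr),
\end{equation}
where $i$ is the first move register and $G$ is any map from pairs of reals to unitaries on the ancilla.

A \emph{$\Lambda$-symmetric annealer} starts in a $\Lambda$-invariant vector, applies $T$ cost gates interleaved with any number of drivers, and measures the spins. The gates may all differ and may be chosen with full knowledge of $E$. When $\Lambda=S_n$ we call it a \emph{symmetric annealer}.
\end{definition}

If the acceptance qubit is counted as part of the ancilla, then $B_\beta$ is a cost gate and $F$ and $R$ are drivers. The QAOA phase $e^{-i\gamma E}$ is a cost gate. The mixer $\exp(-i\theta\sum_jX_j)$ and the reflection about $\ket+^{\otimes n}$ are drivers.

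Both kinds of gate may be controlled by the ancilla. By deferring measurements, the model therefore includes measurements of the ancilla, of $E$ and of symmetric observables, with arbitrary feedback. Here $T$ is the largest number of cost gates on any branch. Phase estimation, amplitude amplification and rewinding are covered with $r=1$. So are the state-preparation routines of Refs.~\cite{SBBK,WA,HW,LHPST} when built from~\eqref{eq:walk}. Resetting the move register amounts to swapping in a fresh one, which increases $r$ by one.

\section{A Schedule-Independent Lower Bound}\label{sec:lower}

Throughout this section $E$ is the function~\eqref{eq:E}. We begin with the classical dynamics.

\begin{lemma}[Classical annealing]\label{lem:classical}
Let $t_0=4\lceil2n\ln n\rceil$. From any initial configuration, a Metropolis run whose last $t_0$ steps have $\beta\ge4\ln n$ ends at $z^*$ with probability at least $1-3/n$. At zero temperature, the expected time to reach $z^*$ is at most $4n\sum_{j=1}^m1/j$.
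\end{lemma}

For example, the linear schedule from $0$ to $8\ln n$ in $2t_0$ steps succeeds. The proof is in Appendix~\ref{app:classical}.

For the quantum bound, fix any subgroup $\Gamma\le S_m$. Let $\Gamma_a$ and $\Gamma_b$ be its copies acting on the two halves of the sites, and let $\Gamma u$ be the orbit of $u$.

\begin{theorem}[Lower bound for every schedule]\label{thm:main}
Every $(\Gamma_a\times\Gamma_b)$-symmetric annealer with $r$ move registers and $T$ cost gates satisfies
\begin{equation}
\Pr[\text{\rm output}=z^*]\le(4T+1)^2\varepsilon^2,\qquad \varepsilon\coloneqq\frac{n^r}{\sqrt{|\Gamma u|}} .
\end{equation}
For a symmetric annealer with $r=1$ one may take $\Gamma=S_m$, which gives $\varepsilon^2\le n^{5/2}2^{-n/2}$.
\end{theorem}

The proof rests on one projector. Let $P_a$ project onto the isotypic components of those irreducible representations of $\Gamma_a$ that occur in $(\mathbb C^n)^{\otimes r}$. Informally, its range consists of the states that break $\Gamma_a$ no more than $r$ site labels can. Define $P_b$ in the same way, and set
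\begin{equation}
Q=(I-P_a)P_b .
\end{equation}
Thus $Q$ selects the states in which $a$ is strongly asymmetric and $b$ is not. The minimiser lies almost entirely in this sector.

The first three stages of the descent visit the other three sectors in turn. The symmetry of $b$ is broken at $a=0^m$, where $a$ is symmetric. The symmetry of $a$ is broken at $b=u$, where $b$ is asymmetric. Neither process enters the range of $Q$, and the next lemma makes this precise.

\begin{lemma}[Almost conserved projector]\label{lem:Q}
The projector $Q$ commutes with every driver. For every cost gate,
\begin{equation}
\|[Q,\mathcal G[E]]\|\le4\varepsilon .
\end{equation}
Moreover, $\|[Q,E]\|\le4n\varepsilon$.
\end{lemma}

The lemma, the theorem and the following corollary are proved in Appendix~\ref{app:main}.

\begin{corollary}[Standard quantum annealers]\label{cor:standard}
Start from $\ket+^{\otimes n}$, with the other walk registers in $\ket\phi$. The probability of measuring $z^*$ is at most $(4\tau+1)^2n^{5/2}2^{-n/2}$ in each of the following cases.
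\begin{enumerate}
\item The evolution is $U_{\beta_T}\cdots U_{\beta_1}$ for arbitrary real $\beta_1,\dots,\beta_T$, and $\tau=2T$.
\item The evolution is a depth-$T$ QAOA circuit with mixer $\sum_jX_j$ and arbitrary angles, and $\tau=T$.
\item The evolution is generated by $H_d(t)+\gamma(t)E$, where $H_d(t)$ is any permutation-invariant Hamiltonian, and $\tau=n\int|\gamma(t)|\,dt$.
\end{enumerate}
\end{corollary}

The bound holds for every choice of parameters. It therefore applies to each run inside a variational loop or a restart strategy.

\begin{remark}[Gibbs-state preparation]
\normalfont
Applying Lemma~\ref{lem:classical} to a stationary start gives $\pi_\beta(z^*)\ge1-3/n$ for $\beta\ge4\ln n$. Classical annealing thus prepares this Gibbs distribution to total-variation error $3/n$. The algorithms of Corollary~\ref{cor:standard} have error $1-o(1)$ whenever $\tau=o(2^{n/4}n^{-5/4})$. The small gap on the Gibbs path occurs at $\beta=(\ln2)/3$, where the set $\{a=u\}$ has mass close to $1/2$ and its outer boundary has exponentially small mass.
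\end{remark}

\begin{remark}[Number of discarded site labels]
\normalfont
Metropolis annealing from a uniform start is itself a symmetric annealer: at each step, apply $B_\beta$ and then $F$ with a fresh move register and a fresh acceptance qubit. Hence $r=O(n\log n)$ suffices. By Theorem~\ref{thm:main}, constant success probability with $T=2^{o(n)}$ requires $r\ge(\frac14-o(1))\,n/\log_2n$.
\end{remark}

\begin{remark}[Amount of symmetry]
\normalfont
Some restriction on the drivers is necessary, because a tuned circuit that addresses each spin separately can write down $z^*$. Little symmetry is needed, however. If $\Gamma$ is generated by the transpositions $(j,\,j+m/2)$, then $|\Gamma u|=2^{n/4}$. Drivers that address each of these pairs of spins separately still need $\Omega(2^{n/8}/n)$ cost gates when $r=1$.
\end{remark}

\section{Optimality of the Exponent}\label{sec:upper}

Call $E:\{0,1\}^n\to\{0,\dots,M\}$ \emph{unimodal} if it has a unique zero $z^*$ and every other configuration has a neighbour of strictly smaller cost. Zero-temperature Metropolis dynamics minimises such a function in at most $nM$ expected steps. The function~\eqref{eq:E} is unimodal with $M=2n$.

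\begin{theorem}[Matching algorithm]\label{thm:upper}
For every unimodal $E$ there is a symmetric annealer with $r=1$ and $O(n\sqrt M\,2^{n/4})$ cost gates that outputs $z^*$ with probability at least $1/5$. Besides $n$ and $M$, the choice of gates depends only on one energy threshold and on the number of configurations with at most that energy.
\end{theorem}

The algorithm first amplifies a sublevel set of size about $2^{n/2}$. It then projects onto a stationary state that places about half of its weight on $z^*$. The first stage resembles quantum local search~\cite{Aaronson}, and the second adapts the reweighting used in interpolated walks~\cite{KMOR}. The proof is in Appendix~\ref{app:upper}.

\section*{Part B: Cooling schedules on random formulas}

\section{Planted Satisfiability}\label{sec:sat}

Fix $z^*\in\{0,1\}^n$. A planted $k$-SAT formula consists of $L$ independent clauses. Each clause has $k$ variables drawn uniformly with replacement, and signs drawn uniformly from the $2^k-1$ patterns that $z^*$ satisfies. The cost is the number of violated clauses. The observation that local search solves dense planted formulas goes back to Koutsoupias and Papadimitriou~\cite{KP}.

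\begin{definition}[Cooling walk algorithm]\label{def:cool}
A cooling walk algorithm acts on the three walk registers, initially in $\ket+^{\otimes n}\ket\phi$, and on a separate workspace. It makes $T$ calls to $A_{\beta_1},\dots,A_{\beta_T}$, where $0\le\beta_1\le\dots\le\beta_T$. Each call may be controlled by a workspace qubit. Between calls it may apply any unitary $\Pi\otimes G+(I-\Pi)\otimes G'$, where $G$ and $G'$ act on the workspace. Finally it measures the spins.
\end{definition}

This includes direct products with any monotone schedule, as well as phase estimation or spectral filtering at successive temperatures.

\begin{theorem}[Slowdown on planted formulas]\label{thm:sat}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $k=\lceil25\ln n\rceil$ and $L\ge n^316^k$. With probability at least $1-e^{-n}$ over the formula:
\begin{enumerate}
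\item The only satisfying assignment is $z^*$. From a uniform start, $\lceil2n\ln n\rceil$ Metropolis steps at any $\beta\ge4\ln n$ end at $z^*$ with probability $1-O(1/n)$.
\item Every cooling walk algorithm with $T$ calls, even one chosen with knowledge of the formula, outputs a configuration within distance $n/4$ of $z^*$ with probability at most $(T+1)^2\exp(-cn/\ln^3n)$.
\end{enumerate}
\end{theorem}

The choice $L=n^{73}$ is admissible. We have not optimised the constants, and this theorem is purely asymptotic.

To describe the proof, take $z^*=0^n$ and put $\mu(z)=1-2|z|/n$. After an affine rescaling, the cost is close to $-(1+\mu)^k$. Its slope at $\mu=1/2$ exceeds its slope at $\mu=0$ by a large polynomial factor. In the rescaled units, define
\begin{equation}\label{eq:params}
\beta_*=n^2(2/3)^k,\qquad \mathcal B=\Bigl\{z:|\mu(z)|\le\frac1{10k}\Bigr\},\qquad D=\Bigl\lfloor\frac{n}{10^6k^2}\Bigr\rfloor,\qquad\kappa=2^{-D/k}.
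\end{equation}
The next two lemmas hold on the event~\eqref{eq:conc} of Appendix~\ref{app:formula}. Below $\beta_*$, the force is too weak to move the state out of $\mathcal B$.

\begin{lemma}[Confinement at high temperature]\label{lem:weak}
Let $\Psi$ be the state of a cooling walk algorithm after all its calls with $\beta\le\beta_*$. Then $\|\one_{\mathcal B^c}\Psi\|=O((T+1)\kappa)$.
\end{lemma}

Above $\beta_*$, the descent at $\mu=1/2$ is too steep. A classical walker falls down it, but the quantum walk is reflected, because the reverse move is almost never accepted.

\begin{lemma}[Reflection at low temperature]\label{lem:steep}
There is a projector $\Theta$ with $\one_{\{|z|\le n/4\}}\le\Theta\le\one_{\mathcal B^c}$ that commutes with $\Pi$ and satisfies $\|[\Theta,A_\beta]\|=O(e^{-n/2})$ for all $\beta\ge\beta_*$.
\end{lemma}

\section{Conclusion}

The square-root relation between gaps does not imply even a polynomial relation between the running times of classical and quantum-walk annealing. On the function~\eqref{eq:E}, no schedule removes the exponential slowdown. The same holds for QAOA and continuous-time annealing with symmetric drivers. On polynomially bounded unimodal functions, the worst-case cost for symmetric annealers with one move register is $2^{n/4}$ up to polynomial factors.

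These are limitations of a class of algorithms. They do not cover warm starts from a measured configuration, extensive site-resolved dissipation, or classical descent applied afterwards. Nor do they decide the scaling on the spin glasses studied in Ref.~\cite{CMAK}. They do show that a method which matches simulated annealing on all landscapes must leave this class. It remains open whether Theorem~\ref{thm:sat} holds for constant $k$, and whether a bound for every schedule can hold for a cost function of bounded degree.

\appendix

\section{Proofs for Arbitrary Schedules}

\subsection{Proof of Lemma~\ref{lem:classical}}\label{app:classical}

\begin{proof}
For $z\neq z^*$, write $E(z)=qm+j$ with $q\in\{0,1,2,3\}$ and $1\le j\le m$. Then $j$ is the Hamming distance in the line of~\eqref{eq:E} that applies to $z$. Correcting any of those $j$ bits either lowers that distance or moves to an earlier line. In both cases $E$ decreases. At zero temperature, the value $qm+j$ is therefore left after at most $n/j$ expected steps. Summing over $q$ and $j$ gives the bound on the expected time.

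For the same reason, once $E\le(q+1)m$, each step contracts the expectation of $\max\{E-qm,0\}$ by a factor $1-1/n$. After $\lceil2n\ln n\rceil$ further steps, $\Pr[E>qm]\le m/n^2$. The four phases together fail with probability at most $2/n$.

For $\beta\ge4\ln n$, couple the run with the zero-temperature chain until it first accepts an uphill move. This happens within $t_0$ steps with probability at most $t_0n^{-4}\le1/n$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:Q}, Theorem~\ref{thm:main} and Corollary~\ref{cor:standard}}\label{app:main}

The projector $P_a$ is a linear combination of elements of $\Gamma_a$. It therefore commutes with every operator that commutes with $\Gamma_a$, and likewise for $P_b$. In particular $P_a$ and $P_b$ commute, so $Q$ is an orthogonal projector and commutes with all drivers.

A basis state $\ket{z,i_1,\dots,i_r}$ \emph{touches} a set of configurations if $z$ or $z^{(i_1)}$ belongs to it. Let $K_a$ and $K_b$ project onto the basis states that touch $\{a=u\}$ and $\{b=u\}$, respectively.

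\begin{lemma}\label{lem:sectors}
\begin{enumerate}
\item Basis states touching $\{a=0^m\}$ lie in the range of $P_a$. Basis states with $b=1^m$ lie in the range of $P_b$.
\item $\|K_aP_a\|\le\varepsilon$ and $\|K_bP_b\|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a basis state touches $\{a=0^m\}$, then $a$ is either $0^m$ or the unit vector at $i_1$. Its stabiliser in $\Gamma_a$ is thus the stabiliser of $(i_1,\dots,i_r)$. The span of its orbit is then isomorphic to a subrepresentation of $(\mathbb C^n)^{\otimes r}$. The same argument applies to $\Gamma_b$ when $b=1^m$. This proves the first part.

For the second part, let $v$ be a unit vector in the range of $P_a$. Put $\rho=\mathbb E_g\,gvv^\dagger g^\dagger$, with $g$ uniform in $\Gamma_a$. On the range of $P_a$, the group elements span an algebra of dimension at most $\sum_\lambda d_\lambda^2$. Here $d_\lambda$ runs over the dimensions of the distinct irreducible representations in $(\mathbb C^n)^{\otimes r}$. Hence
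\begin{equation}
\operatorname{rank}\rho\le\sum_\lambda d_\lambda^2\le n^{2r},
\end{equation}
whatever the dimension of the ancilla.

The pseudoinverse $\rho^+$ commutes with $\Gamma_a$, so $v^\dagger\rho^+v=\operatorname{tr}(\rho^+\rho)=\operatorname{rank}\rho$. Since $v$ lies in the range of $\rho$, this gives $vv^\dagger\le n^{2r}\rho$. Consequently
\begin{equation}
\|K_av\|^2\le n^{2r}\operatorname{tr}(K_a\rho)\le n^{2r}\,\|\mathbb E_g\,g^\dagger K_ag\| .
\end{equation}
The last operator is diagonal. Each entry is the probability that $g$ maps the first half of $z$ or of $z^{(i_1)}$ to $u$. These two halves are equal or have different weights, so at most one distinct string among them lies in $\Gamma u$. The probability is therefore at most $1/|\Gamma u|$. The proof for $b$ is identical.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
For an orthogonal projector $P$ and any operator $\Delta$,
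\begin{equation}\label{eq:comm}
\|[P,\Delta]\|=\max\{\|P\Delta(I-P)\|,\|(I-P)\Delta P\|\}\le\max\{\|P\Delta\|,\|\Delta P\|\}.
\end{equation}
Let $E_0(a,b)=3m+|a|$. Let $E_1$ agree with $E$ on $\{a=u\}$ and with $E_0$ elsewhere. Then $E_0$ is invariant under both groups, and $E_1$ is invariant under $\Gamma_b$. Also, $E$ differs from $E_1$ only on $\{a=0^m\}\cup\{b=u\}$.

Cost gates are block diagonal in $(z,i_1)$, so we may write
\begin{equation}
\mathcal G[E]=\mathcal G[E_0]+\Delta_1+\Delta_2+\Delta_3 .
\end{equation}
Here $\Delta_1=\mathcal G[E_1]-\mathcal G[E_0]$. The operator $\Delta_2$ consists of the blocks of $\mathcal G[E]-\mathcal G[E_1]$ that touch $\{a=0^m\}$, and $\Delta_3$ consists of its remaining blocks. Each $\Delta_j$ has norm at most $2$. We treat the four terms in turn.
\begin{enumerate}
\item The gate $\mathcal G[E_0]$ commutes with both groups, and hence with $Q$.
\item The operator $\Delta_1$ commutes with $P_b$, so $[Q,\Delta_1]=-[P_a,\Delta_1]P_b$. Since $\Delta_1=K_a\Delta_1K_a$, Lemma~\ref{lem:sectors} and~\eqref{eq:comm} bound the norm by $2\varepsilon$.
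\item By Lemma~\ref{lem:sectors}, $\Delta_2=P_a\Delta_2P_a$. Thus $Q\Delta_2=\Delta_2Q=0$.
\item We have $\Delta_3=K_b\Delta_3K_b$ and $\|QK_b\|\le\|P_bK_b\|\le\varepsilon$. By~\eqref{eq:comm}, $\|[Q,\Delta_3]\|\le2\varepsilon$.
\end{enumerate}
The sum is at most $4\varepsilon$.

The same decomposition applies to the multiplication operator $E$. Since $E$, $E_0$ and $E_1$ take values in $[0,2n]$, each difference now has norm at most $2n$. This gives $\|[Q,E]\|\le4n\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initial vector is invariant, so it lies in the range of $P_a$ and is annihilated by $Q$. Drivers preserve $\|Q\Psi\|$, and each cost gate increases it by at most $4\varepsilon$. The final state therefore has $\|Q\Psi\|\le4T\varepsilon$.

Let $\Pi_*$ project onto $z=z^*$. We have $\Pi_*\le K_a$ by definition and $\Pi_*\le P_b$ by Lemma~\ref{lem:sectors}. Since $P_b=Q+P_aP_b$,
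\begin{equation}\label{eq:final}
\|\Pi_*\Psi\|=\|\Pi_*P_b\Psi\|\le\|Q\Psi\|+\|K_aP_a\|\le(4T+1)\varepsilon .
\end{equation}
For $\Gamma=S_m$, we have $|\Gamma u|=\binom m{m/2}\ge2^m/\sqrt{2m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
A walk step contains two cost gates and a QAOA layer contains one. In continuous time, $Q\Psi(t)$ satisfies the same Schr\"odinger equation as $\Psi(t)$, with the additional source $-i\gamma(t)[Q,E]\Psi(t)$. Duhamel's formula gives $\|Q\Psi\|\le4n\varepsilon\int|\gamma|\,dt$, and we conclude as in~\eqref{eq:final}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $\Omega_e=\{z:E(z)\le e\}$. Unimodality gives $|\Omega_0|=1$ and $|\Omega_{e+1}|\le(n+1)|\Omega_e|$. We can therefore choose $e$ such that $V=|\Omega_e|$ lies between $2^{n/2}$ and $(n+1)2^{n/2}$. Exact amplitude amplification~\cite{BHMT} prepares the uniform superposition $\ket{\Omega_e}$ from $\ket+^{\otimes n}$ with $O(2^{n/4})$ cost gates.

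Next define an acceptance rule. Reject every move with an endpoint outside $\Omega_e$. Among the other moves, accept those leaving $z^*$ with probability $1/V$, and accept the rest with probability one. The rule depends only on the two energies, so each step of its walk $U$ uses two cost gates. On $\Omega_e$ the chain is reversible, with
\begin{equation}
\pi(z^*)=\frac V{2V-1},\qquad\pi(z)=\frac1{2V-1}\quad(z\neq z^*).
\end{equation}
Thus $\langle\pi|\Omega_e\rangle\ge2^{-1/2}$ and $\langle z^*|\pi\rangle\ge2^{-1/2}$.

For $f:\Omega_e\to\mathbb R$, let $S(f)$ be the sum of $(f(z)-f(z'))^2$ over the edges inside $\Omega_e$. The Dirichlet form of the chain is $S(f)/(n(2V-1))$. Each $z\in\Omega_e$ has a descending path to $z^*$ inside $\Omega_e$ with at most $M$ edges. By Cauchy--Schwarz,
\begin{equation}
\operatorname{Var}_\pi f\le\max_z\,(f(z)-f(z^*))^2\le M\,S(f).
\end{equation}
The spectral gap is therefore at least $\delta=1/(2nMV)$. The component of $\ket{\Omega_e}\ket\phi$ orthogonal to $\ket\pi\ket\phi$ has eigenphases of modulus at least $\sqrt{2\delta}$.

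Prepare an ancilla uniformly over $t=0,\dots,N-1$, where $N=\lceil100/\sqrt\delta\rceil$, and apply $U^t$ controlled on $t$. The component in which the ancilla is still uniform is $N^{-1}\sum_tU^t\ket{\Omega_e}\ket\phi$. Summing the geometric series shows that it is within $0.03$ of $\langle\pi|\Omega_e\rangle\ket\pi\ket\phi$. The probability of measuring $z^*$ is thus at least $(1/2-0.03)^2>1/5$. Finally, $N=O(n\sqrt M\,2^{n/4})$.
\end{proof}

\section{Proofs for Planted Formulas}

In this appendix $n$ is sufficiently large, and $C$ denotes an absolute constant that may change from line to line.

\subsection{The landscape and the classical dynamics}\label{app:formula}

Translation by $z^*$ commutes with $F$ and $R$ and fixes the initial state, so we may take $z^*=0^n$. A random clause is violated by $z$ with probability $(1-2^{-k}(1+\mu(z))^k)/(2^k-1)$. Let $N(z)$ be the number of violated clauses, and set
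\begin{equation}
E(z)=2^k\bigl[(2^k-1)N(z)/L-1\bigr].
\end{equation}
This is a polynomial of degree at most $k$. Replacing $N$ by $E$ only rescales $\beta$, so it does not change the class in Definition~\ref{def:cool}.

By Hoeffding's inequality, $N(z)/L$ is within $\sqrt{n/L}$ of its mean except with probability $2e^{-2n}$. Taking a union bound and using $L\ge n^316^k$, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:conc}
|E(z)+(1+\mu(z))^k|\le1/n\qquad\text{for all }z .
\end{equation}
We assume this event from now on. It implies that $0^n$ is the unique minimiser, and hence the only satisfying assignment.

Let $h(z,i)$ be the value of $E$ with bit $i$ set to $1$ minus its value with bit $i$ set to $0$. Write $h=(2k/n)(1+y)$. For each $i$, the function $y(\cdot,i)$ is a polynomial of degree at most $k-1$. By the mean value theorem,
\begin{equation}\label{eq:y}
|1+y(z,i)-(1+\mu')^{k-1}|\le1/k
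\end{equation}
for some $\mu'\in[-1,1]$ with $|\mu'-\mu(z)|\le2/n$. In particular,
\begin{equation}\label{eq:ybounds}
|y|\le2^k\ \text{everywhere},\qquad|y|\le1/4\ \text{on }\mathcal B,\qquad h>0\ \text{when }\mu\ge-\tfrac1{10k}.
\end{equation}

A uniform start has $\mu\ge-1/(10k)$ except with probability $e^{-n/(200k^2)}$. In that region, every flip towards $z^*$ is accepted. Every other flip increases $N$ by at least one. In the original units, $\beta\ge4\ln n$ makes its acceptance probability at most $n^{-4}$. In $\lceil2n\ln n\rceil$ steps, every site is proposed except with probability $1/n$. This proves the first part of Theorem~\ref{thm:sat}.

\subsection{Proof of Lemma~\ref{lem:weak}}

We show that the state keeps a low Fourier degree, and that states of low degree are concentrated on $\mathcal B$. Put $s=\sqrt\beta$. Since $25\ln(3/2)>10$, the range $\beta\le\beta_*$ has $s\le n^{-4}$.

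\paragraph{A weighted norm.}
Let $\mathsf N=\sum_j(I-X_j)/2$ be the Fourier degree on the spin register. Multiplication by a polynomial of degree $q$ changes $\mathsf N$ by at most $q$. The operator $n\mu=\sum_jZ_j$ connects only adjacent degrees. Its block between degrees $j$ and $j+1$ has norm $\sqrt{(j+1)(n-j)}$, so $\|\mu\one_{\mathsf N\le j}\|\le2\sqrt{(j+1)/n}$. Since $\one_{\mathcal B^c}\le|10k\mu|^D$ pointwise,
\begin{equation}\label{eq:tail}
\|\one_{\mathcal B^c}\one_{\mathsf N\le D}\|\le\bigl(20k\sqrt{2D/n}\bigr)^D\le32^{-D}.
\end{equation}
Define
\begin{equation}
w(j)=2^{\min(j,D)/k},\qquad W=w(\mathsf N),\qquad\|O\|_W=\max\{\|O\|,\|WOW^{-1}\|\}.
\end{equation}
The norm $\|\cdot\|_W$ is submultiplicative. Splitting a vector $\Psi$ at degree $D$ and using~\eqref{eq:tail} gives
\begin{equation}\label{eq:outside}
\|\one_{\mathcal B^c}\Psi\|\le2\kappa\|W\Psi\| .
\end{equation}

\paragraph{The clipped walk.}
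Let $\tilde B_s$ and $\tilde A_s$ be the walk operators of $\tilde E=\max\{E,-2\}$ at $\beta=s^2$. The functions $E$ and $\tilde E$ agree on $\mathcal B$ and its neighbours, so
\begin{equation}\label{eq:agree}
(A_{s^2}-\tilde A_s)\one_{\mathcal B}=0 .
\end{equation}
We claim that $\|\partial_s\tilde B_s\|_W\le Cn$.

Fix $i$, and let $x=\max\{0,\tilde E(z^{(i)})-\tilde E(z)\}$, which lies in $[0,3]$. Up to sign, the entries of $\tilde B_s$ are $e^{-s^2x/2}$ and $s\sqrt x\,\chi(s^2x)$, where $\chi(t)=\sqrt{(1-e^{-t})/t}$ is analytic near zero. Let $f(z)$ be the $s$-derivative of one entry. Then $|f|\le C$ everywhere.

On $\mathcal B$ we have $x=(1-z_i)(2k/n)(1+y)$. Hence $f=(1-z_i)g(y)$ there, where $g$ is analytic and bounded by $C$ on the open unit disc. Its Taylor coefficients satisfy $|g_q|\le C$. For $1\le l\le D/k$, the polynomial
\begin{equation}
f_l=(1-z_i)\sum_{q<l}g_qy^q
\end{equation}
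has degree less than $lk$. Set $f_0=0$. By~\eqref{eq:ybounds}, $|f-f_l|\le C4^{-l}$ on $\mathcal B$ and $|f-f_l|\le C2^D$ everywhere.

Consider the block of $f$ from degree $j$ to degree $j'$. If $j<\min(j',D)$, take $l=\lfloor(\min(j',D)-j)/k\rfloor$. The corresponding block of $f_l$ vanishes, so~\eqref{eq:tail} gives
\begin{equation}
\|\one_{\mathsf N=j'}f\one_{\mathsf N=j}\|\le C4^{-l}+C16^{-D}\le C4^{-l},
\qquad\text{while}\qquad\frac{w(j')}{w(j)}\le2^{l+1}.
\end{equation}
In all other cases $w(j')\le w(j)$. Each of the $(n+1)^2$ blocks of $WfW^{-1}$ thus has norm at most $C$, so $\|WfW^{-1}\|\le C(n+1)$. Since $\tilde B_s$ is block diagonal in $i$, the claim follows.

The operators $\tilde B_0$, $F$ and $R$ commute with $W$. Integrating the claim over $s\le n^{-4}$ gives $\|\tilde B_s\|_W\le C$. Consequently
\begin{equation}\label{eq:dA}
\|\tilde A_s\|_W\le C,\qquad\|\partial_s\tilde A_s\|_W\le Cn .
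\end{equation}

\paragraph{Spectral clusters.}
The Hermitian operator $Y_s=(R\tilde A_s+\tilde A_sR)/2$ commutes with $R$ and $\tilde A_s$, because both square to the identity.

At $s=0$, fix a Fourier character of the spins with support $S$. Then $\tilde A_0$ acts as $-1$ on $\ket{i,0}$ for $i\in S$, and as $+1$ on the other basis states. On the span of $\ket\phi$ and $\tilde A_0\ket\phi$, we have $Y_0=1-2|S|/n$. On its orthogonal complement, $R=-I$ and $Y_0=-\tilde A_0$ has eigenvalues in $\{\pm1\}$. So $Y_0$ has spectrum $\{1-2j/n:0\le j\le n\}$.

On the circles of radius $1/n$ about these points, $\|(\zeta-Y_0)^{-1}\|_W\le n$. By~\eqref{eq:dA}, $\|Y_s-Y_0\|_W\le Cn^{-3}$. A Neumann series then gives $\|(\zeta-Y_s)^{-1}\|_W\le2n$ on the circles. Let $P_j(s)$ be the spectral projector of $Y_s$ inside the $j$th circle. These projectors sum to $I$, and differentiating their contour integrals~\cite{Kato} gives $\|\partial_sP_j\|_W\le Cn^2$.

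Refine them to the orthogonal projectors
\begin{equation}
J_0=\Pi P_0,\quad J_j=P_j\ \ (0<j<n),\quad J_n=\Pi P_n,\quad J_+=(I-\Pi)P_0,\quad J_-=(I-\Pi)P_n .
\end{equation}
Each of these satisfies $\|\partial_sJ\|_W\le Cn^2$ and $\|J(s)-J(0)\|_W\le Cn^{-2}$.

By the description of $Y_0$, the range of $J_j(0)$ has degree exactly $j$ for $0\le j\le n$. For $v$ in the range of $J_j(s)$, we have $v-J_j(0)v=(J_j(s)-J_j(0))v$. This difference is at most $Cn^{-2}$ times the size of $v$, both in $\|\cdot\|$ and in $\|W\cdot\|$. It follows that
\begin{equation}\label{eq:equiv}
\tfrac12w(j)\|v\|\le\|Wv\|\le2w(j)\|v\|\qquad\text{for }v\in\operatorname{ran}J_j(s).
\end{equation}
All these estimates remain valid after tensoring with the workspace.

\paragraph{The two extreme clusters.}
The ranges of $J_\pm$ contain many degrees. We control them by arranging that the walk acts on each as a scalar.

On the walk registers, $J_0(s)$ has rank one by continuity. Its range contains the coherent Gibbs state of $\tilde E$, which $\tilde A_s$ fixes. Hence $\tilde A_s$ commutes with $J_0$, and so with $J_+=P_0-J_0$. On the range of $J_+$ we have $R=-I$, so $\tilde A_s=-Y_s$ is negative definite there. It therefore equals $-I$ on that range.

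At the other end we modify the walk, setting $A'_s=\tilde A_s(I-P_n)+P_n$. This is a unitary that commutes with all the projectors $J$. It equals $-I$ on the range of $J_+$ and $I$ on the range of $J_-$.

To bound the modification, let $v=(\tilde A_s-A'_s)\Psi=P_n(\tilde A_s-I)\Psi$. Then $\tilde A_sv=-v$. Since $Y_s$ is negative on the range of $P_n$,
\begin{equation}
0\ge\langle v,Y_sv\rangle=-\langle v,Rv\rangle=\|v\|^2-2\|\Pi v\|^2 .
\end{equation}
The vector $\Pi v$ lies in the range of $J_n$, and $w(n)=1/\kappa$. By~\eqref{eq:equiv} and~\eqref{eq:dA},
\begin{equation}
\|v\|\le2\sqrt2\,\kappa\|W\Pi v\|\le C\kappa\|W\Psi\|.
\end{equation}
Together with~\eqref{eq:outside} and~\eqref{eq:agree}, this gives
\begin{equation}\label{eq:modify}
\|(A_{s^2}-A'_s)\Psi\|\le C\kappa\|W\Psi\| .
\end{equation}

\paragraph{A conserved norm.}
Define
\begin{equation}
\nu_s(\Psi)=\sum_{j=0}^nw(j)\|J_j(s)\Psi\|+\|WJ_+(s)\Psi\|+\|WJ_-(s)\Psi\| .
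\end{equation}
By~\eqref{eq:equiv}, $\|W\Psi\|\le2\nu_s(\Psi)$. A controlled call to $A'_s$ commutes with every $J$, and so does each intermediate unitary of Definition~\ref{def:cool}. On the ranges of $J_\pm$, these operations act only on the workspace. They therefore preserve $\nu_s$ exactly.

For fixed $\Psi$, each term of $\nu_s(\Psi)$ is Lipschitz in $s$. Write $\dot J=\partial_sJ$. The last two terms have derivative at most $Cn^2\|W\Psi\|$. For the others, $\partial_s\|J_j\Psi\|^2=2\operatorname{Re}\langle J_j\Psi,J_j\dot J_j\Psi\rangle$. Using~\eqref{eq:equiv}, for almost every $s$,
\begin{equation}
w(j)\bigl|\partial_s\|J_j\Psi\|\bigr|\le w(j)\|J_j\dot J_j\Psi\|\le2\|WJ_j\dot J_j\Psi\|\le Cn^2\|W\Psi\| .
\end{equation}
Summing gives $|\partial_s\nu_s(\Psi)|\le Cn^3\nu_s(\Psi)$.

Now run the algorithm with $A'_s$ in place of $A_{s^2}$ for all calls with $\beta\le\beta_*$. Initially $\nu_0=1$. The schedule is monotone, so the total change in $s$ is at most $n^{-4}$. By Gr\"onwall's inequality, $\nu$ never exceeds $e^{C/n}\le2$, however many calls are made. Every state $\Psi'$ of the modified run thus has $\|W\Psi'\|\le4$.

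By~\eqref{eq:modify} and telescoping, the true and modified states differ by at most $CT\kappa$. By~\eqref{eq:outside}, the modified state has norm at most $8\kappa$ outside $\mathcal B$. This proves the lemma.\qed

\subsection{Proofs of Lemma~\ref{lem:steep} and Theorem~\ref{thm:sat}}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Let $\ell=\lfloor n/4\rfloor+1$. Call $\{z,z^{(i)}\}$ a boundary edge if $|z|=\ell$ and $|z^{(i)}|=\ell+1$. On such an edge,~\eqref{eq:y} holds with $\mu'\ge1/2-4/n$, so $h\ge(3/2)^k/n$. For $\beta\ge\beta_*$, the inward move is always accepted. The outward move is accepted with probability at most $e^{-n}$.

Set the outward probabilities on boundary edges to zero. This changes $A_\beta$ by $O(e^{-n/2})$ in operator norm. On a boundary edge, the resulting operator $\hat A$ fixes $\ket{z,i,0}$ and $\ket{z^{(i)},i,1}$. It exchanges $\ket{z^{(i)},i,0}$ with $-\ket{z,i,1}$.

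Let $\Theta$ project onto all basis states with $|z|\le\ell$, except the states $\ket{z,i,1}$ that lie on boundary edges. By the preceding description, $\Theta$ commutes with $\hat A$ on boundary edges. On every other edge it is either zero or the identity. It also commutes with $\Pi$, which preserves $z$ and annihilates states with acceptance bit $1$. The two stated inclusions follow from the choice of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
The first part was proved in Appendix~\ref{app:formula}. After the calls with $\beta\le\beta_*$, Lemma~\ref{lem:weak} gives $\|\Theta\Psi\|\le C(T+1)\kappa$. By Lemma~\ref{lem:steep}, the intermediate unitaries preserve this norm, and each later call increases it by $O(e^{-n/2})$. The final state therefore satisfies
\begin{equation}
\|\one_{\{|z|\le n/4\}}\Psi\|\le C(T+1)(\kappa+e^{-n/2}).
\end{equation}
By~\eqref{eq:params}, $\kappa=\exp(-\Omega(n/\ln^3n))$. Squaring proves the second part.
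\end{proof}

\end{document}
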